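\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\title{Learning RUMs via PCA: A Short Proof of Exact Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the task of clustering partially observed rankings drawn from a mixture of Random Utility Models (RUMs). A theorem of Shah and Song states that PCA followed by single-linkage clustering recovers all the clusters exactly when the components are well separated. Their proof, like later analyses of similar algorithms, bounds the spectral norm of the noise and then removes the samples one at a time. We give a short proof that needs neither step. It compares the PCA projection with one deterministic projection, onto the top eigenspace of the expected Gram matrix of the \emph{noisy} data. Because pairwise comparisons are bounded, the comparison takes a single use of the matrix Bernstein inequality. We obtain the full theorem, with explicit constants and under a weaker separation condition.
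\end{abstract}

\section{INTRODUCTION}\label{sec:introduction}

A Random Utility Model (RUM) ranks $n$ items by perturbing their utilities at random and sorting the result. The model goes back to \citet{thurstone}, and it includes the Multinomial Logit model as well as models with Gaussian noise. A population with several kinds of preferences is described by a mixture of RUMs. Usually, only some of the pairwise comparisons in each person's ranking are observed.

\citet{shahsong} reduce the learning of such a mixture to the learning of its components. They arrange the comparisons in a matrix $Y$, fill the missing entries with zeros, project the rows onto the leading principal components, and link rows that are close. Their main theorem says that, with high probability, no ranking is placed in the wrong group.

The obstacle to proving this is that the PCA projection depends on the row being projected. Shah and Song handle the dependence by a leave-one-out analysis, with a separate random projection for every row. Our aim is to show that one nonrandom projection serves all the rows at once.

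\subsection{Our Contributions}

We give a new proof of the theorem of Shah and Song, restated as Theorem \ref{thm:main}. Write $\bbE Y = pM$, where $p$ is the observation probability and $M$ has rank $r$. Let $\hP$ and $P$ be the projections onto the top $r$ eigenvectors of $Y^TY$ and of $\bbE[Y^TY]$, respectively. The proof rests on the following identity for the $\ell$-th row:
\begin{equation}\label{eq:identity}
	\hP Y^\ell \;=\; pPM^\ell \;+\; P(Y^\ell - pM^\ell) \;+\; (\hP - P)Y^\ell .
\end{equation}
The first term depends only on the component of $\ell$, and $P$ keeps different components apart (Lemma \ref{lem:population}). The second is a \emph{fixed} $r$-dimensional projection of a sub-Gaussian vector (Lemma \ref{lem:projection}). The third has norm at most $\|\hP - P\|\,\|Y^\ell\|$, however $\hP$ depends on $Y^\ell$, and this crude bound is already small enough (Lemma \ref{lem:sample}).

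Two choices make the crude bound sufficient. First, $P$ is not the projection onto the row space of $M$. The noise is anisotropic, so in general $\hP$ does not approach that projection even as the sample grows. Our $P$ absorbs this bias, which is harmless for clustering. Second, we compare the two Gram matrices after shifting and inverting them. A direct comparison would lose a factor of $\sigma_1(M)/\sigma_r(M)$, which the theorem does not allow.

The proof therefore uses no bound on $\|Y - pM\|$, no matrices with a row deleted, and no second perturbation argument for the cluster centers. It occupies Appendices \ref{sec:missing} and \ref{sec:proof} and uses no result of \citet{shahsong}. Its outside inputs are Hoeffding's lemma, the matrix Bernstein inequality and basic linear algebra. With no extra work it gives a stronger statement, Theorem \ref{thm:full}.

\subsection{Related Work}

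\paragraph{Spectral Clustering.}
Comparing the sample principal subspace with its population counterpart goes back to \citet{vempalawang}. They treat spherical components, for which the population subspace contains the centers. In a denoising problem, \citet{devito} consider the top eigenspace of the noisy second moment and use a splitting like \eqref{eq:identity}. Their splitting uses the projection onto the signal space, so a bias term remains when the noise is anisotropic. For Bradley--Terry mixtures with independent comparisons, \citet{wu} cluster most users from very few comparisons with a different algorithm.

\paragraph{Leave-One-Out Analysis.}
The closest work is \citet{shahsong}, to which the model, the algorithm and Theorem \ref{thm:main} are due. Leave-one-out arguments have become the usual route to row-wise guarantees; see \citet{chen} and \citet{abbe}. The most direct version for mixtures that we know is that of \citet{zhangzhou}. It first proves a perturbation theorem for deleting one sample, and then applies it to each sample under assumptions on the spectral norm of the noise and on the cluster sizes. This yields sharp error exponents, which we do not pursue. None of those ingredients appears in our proof.

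\paragraph{Relative Perturbation Bounds.}
The techniques behind Lemma \ref{lem:sample} are known. Its first step, applying the matrix Bernstein inequality after whitening by a shifted second moment, is that of \citet{rudi}; see also \citet{ostrovskii} for its consequences for eigenvalues. Its second step is the argument of \citet{daviskahan}, applied to inverses. For eigenspace bounds under relative perturbations, see \citet{li} and \citet{jirakwahl}. Our contribution is to observe that such a bound, inserted in \eqref{eq:identity}, replaces the leave-one-out analysis.

\section{MODEL AND PROBLEM}\label{sec:model}

\paragraph{Generative Model.}
A RUM gives item $a \in [n]$ the score $u_a + \eps_a$, where $u_a$ is fixed and the $\eps_a$ are independent, and lists the items by decreasing score. We are given $k$ such models, whose noise distributions may differ. Each $\ell \in [N]$ has a hidden label $\alpha^*(\ell) \in [k]$. Given the labels, $N$ rankings are drawn independently from the corresponding models. All probabilities and expectations below are conditional on the labels.

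\paragraph{Model for Observations.}
Let $d = \binom{n}{2}$. The $\ell$-th ranking is encoded by $X^\ell \in \{\pm\frac12\}^d$, whose signs record the winner of each pair. Each comparison is revealed with probability $p \in (0,1]$. Writing $0$ for a missing comparison, we observe
\[
	Y^\ell_j = B^\ell_j X^\ell_j, \qquad \ell \in [N],~ j \in [d],
\]
where the $B^\ell_j$ are independent Bernoulli$(p)$ variables, independent of the rankings.

\paragraph{Notation.}
Let $X$ and $Y$ be the $N \times d$ matrices with rows $X^\ell$ and $Y^\ell$. Let $M = \bbE X$ and $r = \rank(M)$. Thus $M^\ell = \mu^{(\alpha^*(\ell))}$, where $\mu^{(i)} \in [-\frac12,\frac12]^d$ is the mean of component $i$. We write $\sigma_j(\cdot)$ for the $j$-th largest singular value. To exclude trivial cases, we take $n, N, k \geq 2$ and $r \geq 1$.

\paragraph{Problem Statement.}
Given $Y$, we wish to recover the partition of $[N]$ defined by the labels. An algorithm \emph{clusters exactly} if it returns this partition.

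\section{ALGORITHM}\label{sec:algorithm}

We analyze the algorithm of \citet{shahsong} without modification.

\begin{algorithm}[h]
	\DontPrintSemicolon
	\SetKwInOut{Input}{Input}
	\SetKwInOut{Output}{Output}
	\Input{the zero-filled matrix $Y$ and thresholds $t_1, t_2$}
	\Output{a partition of $[N]$}
	1. Compute a singular value decomposition $Y = \sum_j \sigma_j(Y) u_j v_j^T$.\;
	2. Set $\hM = \sum_{j:\, \sigma_j(Y) > t_1} \sigma_j(Y) u_j v_j^T$.\;
	3. Link $\ell$ and $\ell'$ if $\|\hM^\ell - \hM^{\ell'}\| \leq t_2$, and return the connected components.\;
	\caption{PCA Followed by Single Linkage}
	\label{alg:main}
\end{algorithm}

As in the analysis of Shah and Song, $t_1$ is \emph{proper} if it retains exactly $r$ singular values. The threshold $t_2$ is \emph{proper} if it exceeds $\|\hM^\ell - \hM^{\ell'}\|$ for all pairs with equal labels and is below it for all other pairs. Proper thresholds clearly give exact clustering, so the task is to show that they exist.

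\section{MAIN RESULTS}\label{sec:results}

\subsection{Theorem Statement}

\begin{definition}[sub-Gaussian norm]
The sub-Gaussian norm of a random vector $\xi \in \Reals^d$ is the least $\tau \geq 0$ such that $\bbE\, e^{\langle u,\, \xi - \bbE \xi\rangle} \leq e^{\tau^2\|u\|^2/2}$ for all $u \in \Reals^d$.
\end{definition}

Let $\tau^\star$ be the largest sub-Gaussian norm of an encoded ranking over the $k$ components, and set
\begin{align*}
	\Gamma &\triangleq \min_{i \neq i'} \|\mu^{(i)} - \mu^{(i')}\|,\\
	\Delta &\triangleq C\Big\{ (\sqrt{p} + p\tau^\star)\sqrt{N} + (\tau^\star + K(p))\big(n + \sqrt{n}\,N^{1/4}\big) \Big\}.
\end{align*}
Here $K(p) = \frac{2p-1}{2\log(p/(1-p))}$, extended by continuity to $p = \frac12$ and $p = 1$. Shah and Song take $C$, and $C'$ below, to be sufficiently large absolute constants. Any $C \geq 1$ and $C' \geq 256$ will do.

\begin{theorem}[\citealp{shahsong}]\label{thm:main}
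Assume that $p > \max\big\{\frac{4\Delta}{\sigma_r(M)}, \frac{16\log(Nd)}{\min(N,d)}\big\}$, that $\log N = o(n)$, and that
\begin{equation}\label{eq:gap}
	\Gamma \geq C'\,\frac{(\tau^\star + \frac14)\log(nN)}{p}\bigg(\sqrt{r} + \frac{n^2(\tau^\star + \frac14)}{p\,\sigma_r(M)}\bigg).
\end{equation}
Then, with probability at least $1 - \frac{4}{N^2} - \frac{4}{n^4}$, proper thresholds $t_1, t_2$ exist, and Algorithm \ref{alg:main} clusters exactly with any such thresholds.
\end{theorem}

We deduce this from a stronger statement. Throughout the paper,
\begin{equation}\label{eq:parameters}
	s \triangleq p\,\sigma_r(M), \qquad L \triangleq \log(nN), \qquad \kappa \triangleq p\tau^\star + \tfrac14, \qquad
	\rho \triangleq 4\kappa\sqrt{r+L} + \frac{2n^2\sqrt{L}}{s}.
\end{equation}

\begin{theorem}\label{thm:full}
Assume that
\begin{equation}\label{eq:hyp}
	s \geq 4(\sqrt{p} + p\tau^\star)\sqrt{N} \qquad\text{and}\qquad p\Gamma \geq 8\rho.
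\end{equation}
Then, with probability at least $1 - 2/N^3$, the threshold $t_1 = s/2$ is proper, and every proper $t_1$ gives
\begin{align*}
	\|\hM^\ell - \hM^{\ell'}\| &\leq p\Gamma/4 \quad\text{whenever } \alpha^*(\ell) = \alpha^*(\ell'),\\
	\|\hM^\ell - \hM^{\ell'}\| &\geq p\Gamma/2 \quad\text{whenever } \alpha^*(\ell) \neq \alpha^*(\ell').
\end{align*}
In particular, $t_2 = p\Gamma/3$ is then proper.
\end{theorem}

\begin{remark}\label{rem:window}
In a remark after their theorem, Shah and Song also give a range for $t_1$ in terms of $\Delta$. That range should read $\Delta < t_1 < p\,\sigma_r(M) - \Delta$; the factor $p$ is missing there, and is needed because $\bbE Y = pM$. Theorem \ref{thm:full} covers every proper $t_1$ and supplies one, so our proof has no use for this range. For completeness, Appendix \ref{sec:window} checks that for large $C$ the whole range is proper, within the failure probability of Theorem \ref{thm:main}.
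\end{remark}

\subsection{Simplification for Interpretation}

For balanced mixtures with nearly orthogonal centers of length about $n$, one has $\Gamma \asymp n$ and $\sigma_r(M) \asymp n\sqrt{N/r}$. In this setting, Theorem \ref{thm:full} takes the following form.

\begin{corollary}\label{cor:main}
Let $N = n^4$, and assume that $\Gamma \geq cn$ and $\sigma_r(M) \geq cn\sqrt{N/r}$ for some $c > 0$. If
\[
	p \geq \frac{100\sqrt{r + \log n}}{cn} \qquad\text{and}\qquad \tau^\star\sqrt{r + \log n} \leq \frac{cn}{100},
\]
then Algorithm \ref{alg:main} with $t_1 = s/2$ and $t_2 = p\Gamma/3$ clusters exactly with probability at least $1 - 2/N^3$.
\end{corollary}

For the same $N$, the corollary in \citet{shahsong} requires $p$ to be at least of order $\tau^\star\sqrt{r}\log n/n$, with $\tau^\star \geq 1$. The factor $\tau^\star$ disappears here because $\kappa$ involves $p\tau^\star$ in place of $\tau^\star$.

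\section{DISCUSSION}\label{sec:discussion}

We proved exact clustering by comparing PCA with its own population version. Boundedness of the rows controls this comparison, and their sub-Gaussian tails are needed only along a fixed subspace.

\paragraph{The Required Fraction of Comparisons.}
Shah and Song ask whether $p$ must be of order $\sqrt{r/n}$ or can be as small as $r/n$. In the setting of Corollary \ref{cor:main}, with $c$ fixed, $\tau^\star = O(\sqrt n)$ and $r = o(n)$, order $\sqrt{r + \log n}/n$ suffices. We do not claim that this is optimal.

\paragraph{Scope of the Argument.}
The proof applies to any mixture on $\{\pm\frac12\}^d$ with the same parameters. As in the original theorem, the thresholds depend on the model. Choosing them from the data is a separate question.

\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2022)]{abbe}
E.~Abbe, J.~Fan and K.~Wang. An $\ell_p$ theory of PCA and spectral clustering. \emph{Annals of Statistics}, 50, 2022.

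\bibitem[Bandeira and van Handel(2016)]{bvh}
A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability}, 44, 2016.

\bibitem[Chen et~al.(2021)]{chen}
Y.~Chen, Y.~Chi, J.~Fan and C.~Ma. Spectral methods for data science: A statistical perspective. \emph{Foundations and Trends in Machine Learning}, 14, 2021.

\bibitem[Davis and Kahan(1970)]{daviskahan}
C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis}, 7, 1970.

\bibitem[De~Vito et~al.(2016)]{devito}
E.~De~Vito, M.~Fornasier and V.~Naumova. A machine learning approach to optimal Tikhonov regularization I: Affine manifolds. arXiv:1610.01952, 2016.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

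\bibitem[Hsu et~al.(2012)]{hsu}
D.~Hsu, S.~M. Kakade and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17, 2012.

\bibitem[Jirak and Wahl(2020)]{jirakwahl}
M.~Jirak and M.~Wahl. Perturbation bounds for eigenspaces under a relative gap condition. \emph{Proceedings of the American Mathematical Society}, 148, 2020.

\bibitem[Li(1998)]{li}
R.-C. Li. Relative perturbation theory: II. Eigenspace and singular subspace variations. \emph{SIAM Journal on Matrix Analysis and Applications}, 20, 1998.

\bibitem[Ostrovskii and Rudi(2019)]{ostrovskii}
D.~Ostrovskii and A.~Rudi. Affine invariant covariance estimation for heavy-tailed distributions. In \emph{Conference on Learning Theory}, 2019.

\bibitem[Rudi et~al.(2013)]{rudi}
A.~Rudi, G.~D. Canas and L.~Rosasco. On the sample complexity of subspace learning. In \emph{Advances in Neural Information Processing Systems}, 2013. Extended version: arXiv:1408.5032.

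\bibitem[Shah and Song(2018)]{shahsong}
D.~Shah and D.~Song. Learning RUMs: Reducing mixture to single component via PCA. arXiv:1812.11917, 2018.

\bibitem[Stewart and Sun(1990)]{stewartsun}
G.~W. Stewart and J.-G. Sun. \emph{Matrix Perturbation Theory}. Academic Press, 1990.

\bibitem[Thurstone(1927)]{thurstone}
L.~L. Thurstone. A law of comparative judgment. \emph{Psychological Review}, 34, 1927.

\bibitem[Tropp(2012)]{tropp}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.

\bibitem[Vempala and Wang(2004)]{vempalawang}
S.~Vempala and G.~Wang. A spectral algorithm for learning mixture models. \emph{Journal of Computer and System Sciences}, 68, 2004.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wu et~al.(2015)]{wu}
R.~Wu, J.~Xu, R.~Srikant, L.~Massouli\'e, M.~Lelarge and B.~Hajek. Clustering and inference from pairwise comparisons. arXiv:1502.04631, 2015.

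\bibitem[Zhang and Zhou(2024)]{zhangzhou}
A.~Y. Zhang and H.~H. Zhou. Leave-one-out singular subspace perturbation analysis for spectral clustering. \emph{Annals of Statistics}, 52, 2024. arXiv:2205.14855.

\end{thebibliography}

\newpage
\appendix

\section{Notation and Standard Facts}\label{sec:notation}

\noindent{\em Notation.} The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. Rows such as $Y^\ell$ are treated as column vectors. For symmetric matrices, $\lambda_j(\cdot)$ is the $j$-th largest eigenvalue, and $A \preceq A'$ means that $A' - A$ is positive semidefinite. Eigenvalues and singular values whose index exceeds the dimension are $0$. Projections are orthogonal and logarithms are natural. Since all coordinates lie in $[-\frac12,\frac12]$,
\begin{equation}\label{eq:bounded}
	\|Y^\ell\|^2 \leq d/4 \leq n^2/8 \qquad\text{and}\qquad \Gamma \leq \sqrt{d} \leq n.
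\end{equation}

\medskip
\noindent{\em Linear algebra.} If $A \preceq A'$, then $\lambda_j(A) \leq \lambda_j(A')$ for all $j$. If in addition $A$ is positive definite, then $(A')^{-1} \preceq A^{-1}$. Projections $P, Q$ of equal rank satisfy $\|Q - P\| = \|(I-P)Q\|$, both sides being the sine of the largest principal angle \citep[Section I.5]{stewartsun}.

\medskip
\noindent{\em Hoeffding's lemma} \citep{hoeffding}. A centered random variable $\xi$ with values in an interval of length $h$ satisfies $\bbE\, e^{\xi} \leq e^{h^2/8}$.

\medskip
\noindent{\em Matrix Bernstein inequality} \citep[Theorem 1.4]{tropp}. Let $W_\ell$ be independent, centered, symmetric $d \times d$ matrices with $\|W_\ell\| \leq b$ and $\|\sum_\ell \bbE W_\ell^2\| \leq v$. Then for $t > 0$,
\[
	\bbP\Big(\Big\|\sum_\ell W_\ell\Big\| \geq t\Big) \leq 2d\exp\Big(-\frac{t^2/2}{v + bt/3}\Big).
\]

\section{Technical Result: The Noise in One Row}\label{sec:missing}

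Let $Z^\ell = Y^\ell - pM^\ell$, so that $\bbE Z^\ell = 0$.

\begin{lemma}\label{lem:row}
For all $\ell \in [N]$ and $u \in \Reals^d$,
\[
	\bbE\langle u, Z^\ell\rangle^2 \leq \big((p\tau^\star)^2 + p/4\big)\|u\|^2
	\qquad\text{and}\qquad
	\bbE\, e^{\langle u, Z^\ell\rangle} \leq e^{\kappa^2\|u\|^2/2}.
\]
\end{lemma}

\begin{proof}
Write
\[
	\langle u, Z^\ell\rangle = \langle pu,\, X^\ell - M^\ell\rangle + \sum_{j} u_j X^\ell_j (B^\ell_j - p).
\]
The first term has sub-Gaussian norm at most $p\tau^\star\|u\|$, and hence variance at most $(p\tau^\star)^2\|u\|^2$. Given $X^\ell$, the terms of the sum are independent and centered. The $j$-th has variance at most $pu_j^2/4$ and lies in an interval of length $|u_j|/2$. Adding variances gives the first bound. By Hoeffding's lemma, the exponential of the sum has conditional mean at most $e^{\|u\|^2/32}$. The second bound follows, since $(p\tau^\star)^2 + \frac1{16} \leq \kappa^2$.
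\end{proof}

\begin{lemma}\label{lem:projection}
Let $P$ be a nonrandom projection of rank $r$. With probability at least $1 - 1/N^3$, we have $\|PZ^\ell\| \leq 4\kappa\sqrt{r+L}$ for all $\ell \in [N]$.
\end{lemma}

\begin{proof}
We linearize the square as in \citet{hsu}. Let $g \sim \mathcal{N}(0, I_d)$ be independent of $Z^\ell$. By Lemma \ref{lem:row},
\[
	\bbE\exp\Big(\frac{\|PZ^\ell\|^2}{4\kappa^2}\Big)
	= \bbE\exp\Big(\frac{\langle Pg, Z^\ell\rangle}{\sqrt2\,\kappa}\Big)
	\leq \bbE\exp\Big(\frac{\|Pg\|^2}{4}\Big) = 2^{r/2}.
\]
By Markov's inequality, the claim fails for a given $\ell$ with probability at most $2^{r/2}e^{-4(r+L)} \leq N^{-4}$. A union bound finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

In Sections \ref{ssec:population}--\ref{ssec:full} we assume \eqref{eq:hyp} and prove Theorem \ref{thm:full}. Section \ref{ssec:conclude} checks that the hypotheses of Theorem \ref{thm:main} imply \eqref{eq:hyp}. Define
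\[
	\hG \triangleq s^{-2}\,Y^TY \qquad\text{and}\qquad G \triangleq \bbE\,\hG,
\]
and let $\hP$ and $P$ be the projections onto their top $r$ eigenvectors.

\subsection{The Population Projection}\label{ssec:population}

\begin{lemma}\label{lem:population}
We have $\lambda_r(G) \geq 1$ and $\lambda_{r+1}(G) \leq \frac1{16}$. Moreover, $\|Pa\| \geq \frac34\|a\|$ for every $a$ in the row space of $M$.
\end{lemma}

\begin{proof}
Let $A = pM/s$, which has rank $r$ and $\sigma_r(A) = 1$. Since $G = A^TA + s^{-2}\sum_\ell \bbE[Z^\ell (Z^\ell)^T]$, Lemma \ref{lem:row} and the first condition in \eqref{eq:hyp} give
\[
	A^TA \preceq G \preceq A^TA + \tfrac1{16}I.
\]
This proves the eigenvalue bounds. It also gives $\|(I-P)A^T\|^2 \leq \|(I-P)G(I-P)\| \leq \frac1{16}$. Any $a$ in the row space can be written as $A^Tw$ with $\|w\| \leq \|a\|$, so $\|(I-P)a\| \leq \frac14\|a\|$.
\end{proof}

\subsection{The Sample Projection: A High-probability Event}\label{ssec:sample}

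Let $\eps \triangleq n\sqrt{L}/s$. By \eqref{eq:parameters}, \eqref{eq:hyp} and \eqref{eq:bounded}, we have $16n\eps \leq 8\rho \leq p\Gamma \leq n$. In particular, $\eps \leq \frac1{10}$.

\begin{lemma}\label{lem:sample}
With probability at least $1 - 1/N^3$, we have $\sigma_{r+1}(Y) < s/2 < \sigma_r(Y)$ and $\|\hP - P\| \leq 3\eps$.
\end{lemma}

\begin{proof}
Let $F = (I+G)^{-1}$ and $\hF = (I+\hG)^{-1}$. Note that $0 \preceq F \preceq I$.

\medskip
\noindent{\bf Step 1: Comparing $I+\hG$ with $I+G$.}
Put $w_\ell = F^{1/2}Y^\ell/s$ and $b = n^2/(8s^2)$. Then $\|w_\ell\|^2 \leq b$ by \eqref{eq:bounded}, and $\sum_\ell \bbE[w_\ell w_\ell^T] = F^{1/2}GF^{1/2} \preceq I$. Hence the independent matrices $W_\ell = w_\ell w_\ell^T - \bbE[w_\ell w_\ell^T]$ satisfy
\[
	\|W_\ell\| \leq b \qquad\text{and}\qquad \sum_\ell \bbE W_\ell^2 \preceq \sum_\ell \bbE\big[\|w_\ell\|^2\, w_\ell w_\ell^T\big] \preceq bI.
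\]
Their sum is $F^{1/2}(\hG - G)F^{1/2}$. Since $\eps^2 = 8bL$, the matrix Bernstein inequality shows that its norm exceeds $\eps$ with probability at most
\[
	2d\exp\Big(-\frac{4L}{1+\eps/3}\Big) \leq n^2e^{-3L} \leq N^{-3}.
\]
Outside this event,
\begin{equation}\label{eq:sandwich}
	(1-\eps)(I+G) \preceq I+\hG \preceq (1+\eps)(I+G).
\end{equation}
By Lemma \ref{lem:population}, it follows that $1 + \lambda_r(\hG) \geq \frac95$ and $1 + \lambda_{r+1}(\hG) \leq \frac{11}{10}\cdot\frac{17}{16} < \frac54$. As $\lambda_j(\hG) = \sigma_j(Y)^2/s^2$, this proves the first claim.

\medskip
\noindent{\bf Step 2: Inverting.}
Inverting \eqref{eq:sandwich} gives $(1+\eps)^{-1}F \preceq \hF \preceq (1-\eps)^{-1}F$, so $\|F - \hF\| \leq \frac{\eps}{1-\eps} \leq \frac{10}{9}\eps$. Let $T = (I-P)\hP$. Because $F$ commutes with $P$ and $\hF$ commutes with $\hP$,
\[
	FT - T\hF = (I-P)(F - \hF)\hP.
\]
The eigenvalues of $F$ on the range of $I-P$ are at least $\frac{16}{17}$, so $\|FT\| \geq \frac{16}{17}\|T\|$. Those of $\hF$ on the range of $\hP$ are at most $\frac59$, so $\|T\hF\| = \|T\hP\hF\| \leq \frac59\|T\|$. Therefore $\big(\frac{16}{17} - \frac59\big)\|T\| \leq \frac{10}{9}\eps$, and $\|\hP - P\| = \|T\| \leq \frac{170}{59}\eps \leq 3\eps$.
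\end{proof}

\subsection{Proof of Theorem \ref{thm:full}}\label{ssec:full}

The projection $P$ is nonrandom, so the conclusions of Lemmas \ref{lem:projection} and \ref{lem:sample} hold together with probability at least $1 - 2/N^3$. Suppose that they do. Then $t_1 = s/2$ is proper, and any proper $t_1$ gives $\hM^\ell = \hP Y^\ell$. By \eqref{eq:identity} and \eqref{eq:bounded}, for every $\ell$,
\[
	\|\hM^\ell - pPM^\ell\| \leq \|PZ^\ell\| + \|\hP - P\|\,\|Y^\ell\| \leq 4\kappa\sqrt{r+L} + \frac{3\eps n}{\sqrt8} \leq \rho.
\]
If $\ell$ and $\ell'$ have the same label, then $M^\ell = M^{\ell'}$, and so $\|\hM^\ell - \hM^{\ell'}\| \leq 2\rho \leq p\Gamma/4$. Otherwise, Lemma \ref{lem:population} gives
\[
	\|\hM^\ell - \hM^{\ell'}\| \geq p\,\|P(M^\ell - M^{\ell'})\| - 2\rho \geq \tfrac34\, p\Gamma - 2\rho \geq p\Gamma/2.
\]
This proves Theorem \ref{thm:full}. \qed

\subsection{Concluding Proof of Theorem \ref{thm:main}}\label{ssec:conclude}

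The hypothesis $s > 4\Delta$, with $C \geq 1$, gives the first condition in \eqref{eq:hyp}. For the second, let $\bar\kappa = \tau^\star + \frac14$. Then $\kappa \leq \bar\kappa$ and $1 \leq 16\bar\kappa^2$. Since $r, L \geq 1$, we also have $\sqrt{r+L} \leq 2L\sqrt{r}$ and $\sqrt{L} \leq L$. Hence
\[
	8\rho = 32\kappa\sqrt{r+L} + \frac{16n^2\sqrt{L}}{s} \leq 256\,\bar\kappa L\Big(\sqrt{r} + \frac{n^2\bar\kappa}{s}\Big) \leq p\Gamma,
\]
where the last step is \eqref{eq:gap} with $C' \geq 256$. So Theorem \ref{thm:full} applies, and its failure probability $2/N^3$ is less than $4/N^2 + 4/n^4$. \qed

\section{Proof of Corollary \ref{cor:main}}

Let $h = \sqrt{r + \log n}$. The hypotheses say that $h$ and $p\tau^\star h$ are both at most $cpn/100$. Therefore
\[
	s \geq cpn^3/h \geq 100\max\{1, p\tau^\star\}\,n^2,
\]
which gives the first condition in \eqref{eq:hyp}. Since $L = 5\log n$, we also get
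\[
	\rho \leq \sqrt5\,\big(4p\tau^\star h + h + h/50\big) \leq 12\,cpn/100 \leq p\Gamma/8.
\]
Now apply Theorem \ref{thm:full}. \qed

\section{The Range of Thresholds in Remark \ref{rem:window}}\label{sec:window}

Nothing in the preceding proofs depends on this section.

\begin{proposition}
Assume that $pN \geq 16\log(Nd)$ and that the constant $C$ in $\Delta$ is large enough. With probability at least $1 - 2/N^2$, every $t_1 \in (\Delta, s - \Delta)$ is proper.
\end{proposition}

\begin{proof}
By Weyl's inequality $|\sigma_j(Y) - \sigma_j(pM)| \leq \|Y - pM\|$, it suffices to show that $p\|X - M\| + \|Y - pX\| \leq \Delta$.

For unit vectors $u \in \Reals^N$ and $u' \in \Reals^d$, the variable $u^T(X-M)u'$ has sub-Gaussian norm at most $\tau^\star$. The norm $\|X - M\|$ is at most twice the maximum of these variables over a fixed set of at most $9^{N+d}$ pairs \citep[Section 4.4]{vershynin}. Thus $\|X - M\| \leq 6\tau^\star\sqrt{N+d} \leq 6\tau^\star(\sqrt N + n)$, except with probability $9^{N+d}e^{-9(N+d)/2} \leq N^{-2}$.

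For the other term we use \citet[Corollary 3.12 and Remark 3.13]{bvh}. It provides an absolute constant $c_0$ with the following property. If $W$ is a symmetric $m \times m$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$, and if $\sum_j \bbE W_{ij}^2 \leq v$ for all $i$, then $\bbP\big(\|W\| > c_0(\sqrt{v} + t)\big) \leq me^{-t^2}$ for all $t \geq 0$. Conditionally on $X$, take
\[
	W = \begin{pmatrix} 0 & Y - pX \\ (Y - pX)^T & 0 \end{pmatrix}, \qquad m = N+d, \qquad v = p(1-p)m, \qquad t^2 = \log(mN^2).
\]
Then $t^2 \leq 4\log(Nd) \leq pN$. Also $\sqrt{p(1-p)} \leq 2K(p)$, because the geometric mean of $p$ and $1-p$ is at most their logarithmic mean. Hence $\|Y - pX\| = \|W\| \leq 2c_0\big(\sqrt{pN} + K(p)n\big)$, except with probability $N^{-2}$. Taking $C \geq \max\{6, 2c_0\}$ completes the proof.
\end{proof}

Together with Theorem \ref{thm:full}, the total failure probability is at most $2/N^2 + 2/N^3 \leq 4/N^2$, as claimed in Remark \ref{rem:window}.

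\end{document}
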